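# The Shift Required by Incomplete Cholesky Factorization Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the shift in the shifted incomplete Cholesky factorization can be determined a priori. We consider one rational, uniformly positive definite block stencil on square grids of all sizes, factored in exact arithmetic in a translation invariant order. If the pattern of retained blocks has no triangle, the critical shift is the value of a semidefinite program. If the pattern has a noncollinear triangle, and sufficiently many unknowns per point are allowed, the critical shift can be a noncomputable real number. For every such pattern, with the block size unrestricted, no algorithm distinguishes stencils that need no shift from stencils that need a shift larger than a prescribed number. A noncomputable critical shift also occurs for Poisson's equation on the unit square, with a specially constructed conforming finite element basis.

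## 1. Introduction

The incomplete Cholesky factorization of a symmetric M-matrix always has positive pivots (Meijerink and van der Vorst [10]). For other positive definite matrices it may break down (Kershaw [7]). Manteuffel [9] proposed factoring $A+\alpha D$ instead, where $D$ is the diagonal of $A$. In his finite element experiments the best shift lay just above a critical value $\alpha_l$ at which a pivot vanishes. He located it by trial, and closed by asking for an a priori estimate of the best shift for suitable classes of matrices. Later codes still search by trial; see Lin and Moré [8] and Scott and Tůma [11].

The first class one would try consists of the matrices obtained by repeating a single stencil over a uniform grid. Finitely many numbers then describe all grid sizes at once. Uniform positive definiteness can be read from the Fourier symbol. Incomplete factorizations of such matrices are commonly analyzed by replacing the factors with constant limiting values (Chan and Elman [4]). One might therefore expect a formula for the shift that suffices on every grid.

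We show that this depends on whether the pattern of the factorization contains three mutually coupled grid points. If it does not, as for the five-point pattern, there is a formula. If it contains three such points that are not collinear, there is not even an algorithm. The second case includes the usual patterns of linear and bilinear elements, and every level of fill above zero for the five-point stencil in row-by-row order. For each pattern of the second kind we prove two results.

- Given a number $\Lambda$, no algorithm separates the following two kinds of stencils. For the first kind, every shift $\alpha\ge0$ works on every grid, and $\alpha=0$ gives a condition number smaller by a factor $\Lambda$ than any $\alpha\ge1/\Lambda$ does. For the second kind, every shift up to $\Lambda$ fails on all large grids (Theorem 5.2).
- There is a single rational stencil whose critical shift is not computable (Theorem 6.1).

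These stencils are uniformly positive definite and are assembled from semidefinite element matrices. They have many unknowns per point. The results concern all grid sizes together, since on any one grid a rational shift can be tested by running the factorization.

Undecidability in translation invariant systems goes back to Berger [3]. The closest results in spirit concern spectral gaps and phase diagrams of quantum spin systems [5], [2] and entropies of tiling systems [6]. We use the standard passage from Turing machines to cellular automata [12], and Specker's idea [13] of encoding an enumerable set in a monotone limit. The new ingredient is that discarding fill allows the pivots of a positive definite matrix to carry out an arbitrary bounded polynomial recurrence.

Section 2 fixes notation and treats patterns without triangles. Section 3 shows how pivots perform arithmetic, and Section 4 builds this arithmetic into a stencil. Sections 5 and 6 prove the two main results. We use throughout Tarski's theorem [14] that first-order statements about real polynomial inequalities with rational coefficients are decidable.

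## 2. Stencils and Their Factorization

Fix a translation invariant total order on $\mathbb Z^2$, for example the row-by-row order. A *pattern* is a finite set $S$ of vectors that follow $0$. Two points are *coupled* if their difference lies in $S\cup(-S)\cup\{0\}$. A *triangle* in $S$ is a pair $e,f\in S$, possibly equal, with $e+f\in S$. It is *proper* if $e$ and $f$ are linearly independent.

A *stencil* with $m$ unknowns per point consists of rational $m\times m$ matrices $A_0=A_0^T$ and $A_s$, $s\in S$. Put $A_{-s}=A_s^T$, and let all other blocks vanish. Let $A$ be the infinite matrix with blocks $A_{p-q}$, and let $A^{(N)}$ be its principal submatrix on the grid $\{1,\dots,N\}^2$.

*Definition.* A stencil is *admissible* if, for finitely supported $x$,

1. $x^TAx\ge\mu\|x\|^2$ with a constant $\mu>0$, and
2. $x^TAx$ is the sum of all translates of finitely many squares of real linear forms, each involving only unknowns at mutually coupled points.

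The second condition expresses assembly from element matrices.

Order the unknowns point by point. The nonzero set $G$ consists of all pairs of unknowns at coupled points. For $\alpha\ge0$, the incomplete factorization of $A^{(N)}+\alpha D$ is defined by

$$
\sigma_j=(1+\alpha)a_{jj}-\sum_{k<j}\frac{t_{jk}^2}{\sigma_k},\qquad
t_{ij}=a_{ij}-\sum_{k<j}\frac{t_{ik}t_{jk}}{\sigma_k}\quad(i>j,\ (i,j)\in G),
\tag{2.1}
$$

with $t_{ij}=0$ outside $G$. It is *positive* if all $\sigma_j>0$, and otherwise it *fails*. The preconditioner is $M=L\Sigma L^T$, where $\Sigma=\operatorname{diag}(\sigma_j)$ and $L$ is unit lower triangular with $l_{ij}=t_{ij}/\sigma_j$. This differs from the preconditioner of [9] only by the scalar factor $1+\alpha$.

Let $K_N(\alpha)$ be the ratio of the extreme eigenvalues of $M^{-1}A^{(N)}$. The *critical shift* of the stencil is

$$
\alpha_l=\sup\bigl(\{0\}\cup\{\alpha\ge0:\text{ the factorization fails for some }N\}\bigr).
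$$

Positivity is invariant under diagonal scaling and holds for strictly diagonally dominant matrices with positive diagonal [9, Corollary 3.3 and Lemma 4.1]. For an admissible stencil this gives

$$
\alpha_l\le m(2|S|+1).\tag{2.2}
$$

Since $G$ is a union of full blocks, eliminating the $m$ unknowns at a point amounts to one block elimination step. The factorization is positive exactly when all block pivots $\Sigma_p$ are positive definite. In particular, it commutes with an orthogonal change of basis, applied at each point to the shifted matrix.

Without triangles the block recurrence is monotone, and a standard argument for nonlinear matrix equations applies; cf. [1].

**THEOREM 2.1.** *Suppose the stencil is admissible and $S$ has no triangle. Let $D_0$ be the diagonal of $A_0$. Then $\alpha_l$ is the infimum of those $\alpha\ge0$ for which some $X\succ0$ satisfies*

$$
X+\sum_{s\in S}A_sX^{-1}A_s^T\preceq A_0+\alpha D_0.\tag{2.3}
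$$

*Proof.* Put $B=A_0+\alpha D_0$. No off-diagonal block is ever modified, so

$$
\Sigma_p=B-\sum A_s\Sigma_{p-s}^{-1}A_s^T,
$$

where the sum is over those $s$ with $p-s$ in the grid. If (2.3) holds, induction gives $\Sigma_p\succeq X$. The same is then true for every larger shift.

Conversely, suppose the factorization at $\alpha$ is positive on every grid. Put $X_0=B$ and $X_{n+1}=B-\sum_sA_sX_n^{-1}A_s^T$. By induction, $0\prec\Sigma_p\preceq X_n$ whenever all points within $n$ backward steps of $p$ lie in the grid. Thus the $X_n$ are positive definite. They decrease, so $X_n-X_{n+1}\to0$. For any shift larger than $\alpha$, (2.3) therefore holds with $X=X_n$ and $n$ large. □

By a Schur complement, (2.3) is a linear matrix inequality in $(X,\alpha)$. In this case $\alpha_l$ is the value of a semidefinite program, and hence a computable algebraic number.

## 3. Arithmetic with Pivots

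From now on $S$ contains a proper triangle.

**LEMMA 3.1.** *There is a proper triangle $e,f$ such that $e$ and $f$ are not coupled.*

*Proof.* Choose the proper triangle whose sum is earliest, with $e$ preceding $f$. If $f-e\in S$, then $e,f-e$ is a proper triangle with the earlier sum $f$. □

Fix these vectors. Two unknowns are *neighbors* if the matrix entry joining them is nonzero. In our construction, the later neighbors of an unknown at a point $q$ will always have one of three forms:

1. at most one unknown, at $q$, $q+e$, $q+f$ or $q+e+f$;
2. two unknowns, at $q+e$ and $q+f$;
3. three unknowns, at $q+e$, $q+f$ and $q+e+f$, the last being a neighbor of the other two.

Fill between $q+e$ and $q+f$ is discarded. By induction, $t_{ij}$ vanishes unless $i$ and $j$ are neighbors, and only the third form modifies an off-diagonal entry.

In this section $\alpha=0$, and at first we do not require the matrix to be definite. Call $u_i=1/\sigma_i$ the *signal* of unknown $i$.

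Let $i$ lie at $q$ and $j$ at $q+e+f$. An entry $a_{ji}=d$ subtracts $d^2u_i$ from the pivot of $j$. This sign can be reversed. Add unknowns $k,k'$ at $q+e,q+f$, with

$$
a_{ki}=a_{k'i}=1,\qquad a_{kk}=a_{k'k'}=C,\qquad a_{jk}=a_{jk'}=dC,
$$

where $C>u_i$. Then $t_{jk}=t_{jk'}=d(C-u_i)$. Since the fill between $k$ and $k'$ is discarded, $\sigma_k=\sigma_{k'}=C-u_i$. The amount subtracted from the pivot of $j$ becomes

$$
d^2u_i+d^2(C-u_i)^2(u_k+u_{k'})=2d^2C-d^2u_i.\tag{3.1}
$$

The constant can be absorbed in $a_{jj}$. Hence signals $u_1,\dots,u_n$ at $q$ can feed an unknown at $q+e+f$ whose pivot is

$$
c+\sum_i\pm d_i^2u_i,\tag{3.2}
$$

with any rational $c,d_i$ and any signs. We call this a *gate*. Each signal may be used only once.

We need four kinds of *stages*, each leading from $q$ to $q+2(e+f)$.

*Sum.* A gate with positive pivot (3.2) is followed by a gate whose pivot equals the signal of the first. The resulting signal is (3.2) itself.

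*Harmonic sum.* Two gates with pivots $u_1,u_2$ are followed by a gate that adds their signals. The result is $u_1u_2/(u_1+u_2)$.

*Copy.* Join a signal $u$ by entries $1$ to unknowns $k,k'$ at $q+e,q+f$, both with diagonal $C>u+1$. Their pivots equal $\pi=C-u$. Join each by an entry $1$ to its own unknown at $q+e+f$ with diagonal $1$. These two unknowns have signal $\pi/(\pi-1)$. Gates that subtract $1$ now produce two signals equal to $C-1-u$.

*Barrier.* Begin as for a copy, but join $k,k'$ by entries $+1,-1$ to a single unknown at $q+e+f$ with diagonal $2$. Its signal is $\pi/(2\pi-2)$. A gate that subtracts $1/2$ produces $2(C-1-u)$. The opposite signs will be used to bound $L^{-1}$.

**LEMMA 3.2.** *Let $F_0,\dots,F_r$ be polynomials with rational coefficients, positive on $[0,1]^r$. Suppose that $r$ signals at $q$ are positive, nonconstant, rational affine functions of $\xi_1,\dots,\xi_r\in[0,1]$, respectively. One can construct a continuation whose pivots are positive for all $\xi$, and which has the signals $F_0(\xi),\dots,F_r(\xi)$ at one point $q+T(e+f)$. Each initial signal can be made to enter a barrier first.*

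*Proof.* Barriers and copies preserve a signal up to an invertible affine map. Every rational number is a difference of two rational squares. Copies followed by a sum therefore produce any rational affine combination that is positive on the cube.

The harmonic sum of $C+P$ and $C-P$ is $(C^2-P^2)/(2C)$. This gives squares, and products follow from $4PQ=(P+Q)^2-(P-Q)^2$. Adding constants keeps the intermediate values positive. Sums with one term carry idle signals forward. All signals are rational functions without poles on the cube, so suitable constants $C$ can be computed. □

Next we restore definiteness without changing these pivots. The device is a four-cycle with one negative entry, as in the examples of [7] and [9, Section 3].

**LEMMA 3.3.** *Let $j$ lie at $q$, and introduce new unknowns $i,k,k'$ at $q-e-f$, $q-f$, $q-e$. For any $c$, adding*

$$
(2x_i+2x_k+cx_j)^2+(2x_i+2x_{k'}-cx_j)^2+x_i^2+x_k^2+x_{k'}^2+\tfrac{14}{29}c^2x_j^2
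\tag{3.3}
$$

*to the quadratic form leaves all old pivots unchanged. The new pivots are positive.*

*Proof.* The entry $a_{ji}$ vanishes. We have $\sigma_i=9$ and $\sigma_k=\sigma_{k'}=5-16/9=29/9$. The entries $\pm2c$ then subtract $72c^2/29$ from the pivot of $j$. This equals the amount $2c^2+14c^2/29$ added to its diagonal. □

The last term of (3.3) can be made as large as we please, and all the other terms are nonnegative.

## 4. Simulation on a Grid

Two difficulties remain. The boundary of the grid cuts through the construction, and a shift disturbs its cancellations. Neither may be allowed to cause an unintended failure. For $H>0$ put

$$
h(\alpha)=\frac{1+\alpha}{2}+H\Bigl(1+\alpha-\frac1{1+\alpha}\Bigr).
\tag{4.1}
$$

Note that $h(0)=1/2$ and $h'>H$.

**THEOREM 4.1.** *Suppose $S$ contains a proper triangle. Let $F=(F_0,\dots,F_r):[0,1]^r\to(0,1]^{r+1}$ be a polynomial map with rational coefficients. Let $o_1,\dots,o_r\in\mathbb Z^2$, and let $\delta\in(0,1/4)$ be rational. One can compute*

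- *a vector $w\in\mathbb Z^2$ such that every $w+o_i$ has positive coordinates,*
- *a rational map $(\alpha,\xi)\mapsto F^\alpha(\xi)\in(0,1]^{r+1}$, without poles on $[0,\infty)\times[0,1]^r$, with $F^0=F$,*

*and then, for any rational $H>0$, an admissible stencil with the following properties.*

(a) *For every $N$ and $\alpha\ge0$, certain signals form arrays $v(p)=(v_0(p),\dots,v_r(p))$. Each array is indexed by a rectangle $[0,n_1)\times[0,n_2)$ whose sides are independent of $\alpha$, at most $N$, and tend to infinity with $N$. In the rectangle,*

$$
v(p)=F^\alpha\bigl(v_1(p-w-o_1),\dots,v_r(p-w-o_r)\bigr),\tag{4.2}
$$

*where values from outside the rectangle lie in $[0,\delta]$.*

(b) *The factorization is positive if and only if $v_0(p)<h(\alpha)$ throughout all the arrays.*

(c) *There is a computable $K_*$, independent of $N$, such that the spectrum of $M^{-1}A^{(N)}$ lies in $[1/K_*,K_*]$ whenever $\alpha=0$ and all $v_0(p)\le3/8$.*

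The only pivots that can be nonpositive will belong to unknowns with no later neighbors. The arrays are therefore defined even when the factorization fails.

*Proof.* After reflecting the axes, together with the order and the pattern, we may assume that the open cone spanned by $e,f$ meets the open positive quadrant. We describe a finite *cell* with base point $0$. The stencil is obtained by placing a translate of the cell, with its own unknowns, at every point of $\mathbb Z^2$.

*Step 1. Connecting the cells.* A *lead* is a path of $n\ge1$ unknowns with steps $e$ or $f$, diagonal entries $2$ and connecting entries $1$. If it is fed by a signal $\xi\in[0,1]$, its last signal is

$$
\frac{n-(n-1)\xi}{n+1-n\xi}=\frac{n-1}{n}+\frac1{n(n+1-n\xi)}.
$$

A gate that subtracts $(n-1)/n$ turns this into the affine signal $n(n+1-n\xi)$.

The cell has $r$ leads ending at a common point, followed by these gates and the construction of Lemma 3.2. It thus has $r+1$ *outputs* at one point $y$.

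Let $\nu=|\det(e,f)|$, so that $\nu\mathbb Z^2\subset\mathbb Ze+\mathbb Zf$. Choose an integer $b$ so large that each point $b(e+f)-\nu o_i$ has both coordinates at least $2$ in the basis $e,f$. Feed lead $i$ from the output numbered $i$ that lies at this point; it belongs to another cell. By lengthening the leads, we can give $y$ any sufficiently large coordinates in the basis $e,f$. Choose $y=b(e+f)+\nu w$, with $w$ as in the statement. The cell based at $q$ then reads output $i$ of the cell based at $q-\nu(w+o_i)$.

*Step 2. Definiteness.* Apply Lemma 3.3 to every unknown introduced so far. Take $c$ so large that the old diagonal entry plus $14c^2/29$ exceeds the old absolute off-diagonal row sum by at least $5$. Call all the unknowns now present the *core*.

By diagonal dominance and (3.3), the quadratic form is a sum of squares of the admissible kind. This remains true after we remove $x_j^2$ for every core unknown and a further $4x_j^2$ for every output.

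At $\alpha=0$, in an uncut cell with inputs $\xi$, the core pivots are positive functions $\sigma_j^0(\xi)$. Let $U\ge1$ bound their reciprocals on $[0,1]^r$.

*Step 3. Tethers.* Let the core unknown $j$ lie at $b_1e+b_2f$, and put $n=b_1+b_2$. Here $b_1,b_2\ge1$. Take the two paths from $0$ to this point along the sides of the parallelogram spanned by $b_1e$ and $b_2f$. On each path place new unknowns $x'_1,\dots,x'_n$ at the points preceding $j$, and add the *tether*

$$
H_j\bigl[(x'_1-x'_2)^2+\dots+(x'_n-x_j)^2\bigr].
$$

The weights $H_j\ge1$ will be chosen below.

If a tether lies wholly in the grid, its pivots are $H_j\pi_k$, where

$$
\pi_1=1+\alpha,\qquad \pi_k=2(1+\alpha)-1/\pi_{k-1}.
$$

Induction gives $1\le\pi_k\le1+(2k-1)\alpha$. The net contribution of the tether to $\sigma_j$ is $H_j(1+\alpha-1/\pi_n)$, which lies between $H_j\alpha$ and $2nH_j\alpha$.

If the boundary cuts the tether, its pivots are still at least $H_j$. The $k$th pivot after the last missing unknown is at least $H_j(k+1)/k$. The net contribution to $\sigma_j$ is then at least $H_j/n$.

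Call a core unknown in the grid *intact* if both its tethers lie in the grid, and *cut* otherwise. If $j$ is intact, convexity puts its whole parallelogram in the grid. All its earlier core neighbors in the same cell are then present and intact.

We claim that the weights can be chosen so that, for all $\alpha\ge0$ and all inputs $\xi\in[0,1]^r$,

$$
0\le\sigma_j-\sigma_j^0(\xi)\le C_j\alpha\quad(j\text{ intact}),\qquad
\sigma_j\ge1/\delta\quad(j\text{ cut}).
\tag{4.3}
$$

Proceed through the core of a cell in order. By (2.1) and the left side of (3.1),

$$
\sigma_j=(1+\alpha)a^{\rm core}_{jj}+\tau_j-P_j(u).
$$

Here $a^{\rm core}_{jj}>0$, $\tau_j$ is the contribution of the two tethers, and $P_j$ is a fixed polynomial in the signals of the earlier core neighbors. A missing neighbor has signal $0$. By induction all these signals lie in $[0,U]$, where $P_j$ is bounded and Lipschitz.

If $j$ is cut, a sufficiently large $H_j$ gives $\sigma_j\ge1/\delta$. If $j$ is intact, $P_j(u)$ differs from its value at $\alpha=0$ by at most $C\alpha$, where $C$ depends only on earlier choices. Taking $H_j\ge C$ gives the first inequality in (4.3), and the upper bound on $\tau_j$ gives the second. This proves the claim, and all the constants are computable.

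By (4.3), an intact output lies in $(0,1]$ and a cut output lies in $(0,\delta]$. Induction over the grid shows that all inputs do lie in $[0,1]$, and that all core pivots are positive. The intact outputs are fixed rational functions of $(\alpha,\xi)$ without poles. These functions define $F^\alpha$.

Call a cell *interior* if its outputs are present and intact. This means that four fixed translates of its base point lie in the grid. The base points of interior cells therefore form a rectangle with sides $N-O(1)$. Splitting it into classes modulo $\nu\mathbb Z^2$, and rescaling each class, gives (a).

*Step 4. The pivot that may fail.* Output $0$ has not yet been used; call its variable $x_o$. At the same point, and last in the order there, add unknowns $x',x''$ and the terms

$$
2x_ox''+\tfrac12(x'')^2+H(x'-x'')^2.
$$

Their pivots are $(1+\alpha)H$ and $h(\alpha)-v_0$. In a cell that is not interior, $v_0\le\delta$, so the second pivot exceeds $1/4$. This proves (b).

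The reserve from Step 2 absorbs the cross term, because

$$
4x_o^2+2x_ox''+\tfrac12(x'')^2=(2x_o+\tfrac12x'')^2+\tfrac14(x'')^2.
$$

The total form is thus a sum of admissible squares. It controls each core variable and each $x''$ directly. Every other variable is joined to one of these by a bounded path of squared differences. Hence the stencil is admissible, with a computable $\mu$.

*Step 5. The condition number.* Under the hypotheses of (c), the pivots are bounded above and away from zero, and the entries of $L$ are bounded. It remains to bound $L^{-1}$.

An entry of $L^{-1}$ is the sum, over increasing paths of neighbors, of the products of the entries of $-L$ along the path. At $\alpha=0$, the two routes through a barrier in an interior cell have opposite weights. Exchanging the routes at the first such barrier cancels, in pairs, all paths that cross one.

A path that enters and then leaves a cell crosses a barrier in that cell. On a remaining path, all cells except the first and last are therefore noninterior. Their base points lie within a fixed distance of one of the four boundary lines. Both coordinates of the base point strictly increase from cell to cell, so the number of these cells is bounded.

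The remaining paths thus have bounded length. The absolute row and column sums of $L^{-1}$ have a computable bound independent of $N$, and (c) follows. □

## 5. Undecidability of Positivity

Consider a Turing machine that starts on a blank tape at position $0$ and never moves to the left of it. The *state* of a tape position is its symbol, together with the control state if the head is there. The next state depends only on the present states at that position and its two neighbors. Adjoin a state $\bot$ for the exterior, and put

$$
o_1=(0,0),\quad o_2=(1,0),\quad o_3=(-1,0),\quad o_4=(0,1).
$$

Define a rule $\varphi(c_1,c_2,c_3,c_4)\ne\bot$ as follows. If $c_1\ne\bot$ and $c_2=c_4=\bot$, the result is the initial head on a blank. Otherwise replace $\bot$ by blank and apply the machine's rule to the triple $(c_2,c_1,c_3)$. Triples that never occur may be assigned arbitrarily.

Given $w$ with all $w+o_i$ in the open positive quadrant, set $c(p)=\bot$ outside the nonnegative quadrant, and inside it set

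$$
c(p)=\varphi\bigl(c(p-w-o_1),\dots,c(p-w-o_4)\bigr).\tag{5.1}
$$

The starting clause applies only at $p=w$. Consequently, for $t\ge1$ and $i\ge0$, the site $tw+(i,0)$ holds the state of tape position $i$ after $t-1$ steps. All other sites in the quadrant are blank.

We now encode this rule so that it tolerates a small shift. Declare some states *flagged*, and give each state a weight $\operatorname{wt}\in\{0,1,2,3\}$. The weights matter only in Section 6. Put $\gamma=1/400$. For $\mathbf c=(c_1,\dots,c_4)$, let $\chi(\mathbf c)$ be $1$ if $c_1$ is flagged and $0$ otherwise, and let

$$
\psi(\mathbf c)=3\gamma\Bigl(1+\sum_i\operatorname{wt}(c_i)\Bigr).
$$

Choose disjoint, nondegenerate, closed rational intervals $I_c\subset[0,\gamma]$, one for each state, with $I_\bot=[0,\delta]$.

We use Theorem 4.1 with $r=8$. The inputs are $y_1,\dots,y_4,z_1,\dots,z_4$, and both $y_i$ and $z_i$ have offset $o_i$. The outputs are $v_0$ and new values $y_i',z_i'$.

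**LEMMA 5.1.** *One can compute $F$ and a rational $\alpha_0>0$ with the following property. For $0\le\alpha\le\alpha_0$, on each box $I_{c_1}\times\dots\times I_{c_4}\times[0,1]^4$, the components of $F^\alpha$ satisfy*

$$
\begin{aligned}
y_i'&\in I_{\varphi(\mathbf c)},\\
z_i'&=\psi(\mathbf c)+\tfrac1{16}(z_1+\dots+z_4)+\varepsilon_i,\\
v_0&=\tfrac12\chi(\mathbf c)+\psi(\mathbf c)+\tfrac1{16}(z_1+\dots+z_4)+\varepsilon_0 .
\end{aligned}\tag{5.2}
$$

*Here $|\varepsilon_i|\le\gamma$ for $0\le i\le4$, and each $y_i'$ and each $\varepsilon_i$ has Lipschitz constant at most $1/32$ on the box, in the maximum norm.*

*Proof.* Choose three smooth functions of $y\in[0,1]^4$, with values in $(0,3/4)$, that are constant near each $I_{c_1}\times\dots\times I_{c_4}$. Their values there are the midpoint of $I_{\varphi(\mathbf c)}$, the number $\psi(\mathbf c)$, and the number $\psi(\mathbf c)+\chi(\mathbf c)/2$. Approximate them in $C^1$ by rational polynomials, and add $\sum z_i/16$ to the last two.

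This gives a map $F$ that satisfies all the requirements with room to spare. Since $F^\alpha\to F$ in $C^1$ as $\alpha\to0$, they persist for small $\alpha$. The requirements are decidable by Tarski's theorem, so $F$ and $\alpha_0$ can be found by search. □

The map $F^\alpha$ does not depend on $H$, so we may now take $H\ge1/\alpha_0$. For $\alpha\ge\alpha_0$ we have $h(\alpha)>1$, and the factorization is positive on every grid.

For $\alpha\le\alpha_0$, induction gives $y_i(p)\in I_{c(p)}$ in every array. Here we use that a predecessor of a site in the rectangle lies either in the rectangle or outside the quadrant. Call the site $p$ flagged if $c(p-w)$ is flagged. Since $3\gamma\le\psi\le39\gamma$, (5.2) gives

$$
v_0(p)\ge\tfrac12+2\gamma\ \text{ at flagged sites},\qquad
v_0(p)\le\tfrac38\ \text{ at all other sites}.
\tag{5.3}
$$

**THEOREM 5.2.** *Suppose $S$ contains a proper triangle. From a Turing machine and an integer $\Lambda\ge2$ one can compute an admissible stencil with pattern $S$, whose block size depends on both, with the following properties.*

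(a) *If the machine does not halt, the factorization is positive for all $N$ and all $\alpha\ge0$. Moreover, $\sup_NK_N(0)<\infty$, and*

$$
K_N(\alpha)\ge\Lambda K_N(0)\qquad\text{for all }N\text{ and all }\alpha\ge1/\Lambda.
$$

(b) *If the machine halts, then on every sufficiently large grid the factorization fails for every $\alpha\in[0,\Lambda]$.*

*Proof.* Flag the states in which the head is in a halting state. If the machine does not halt, no site is flagged. By (5.3) and Theorem 4.1, the factorization is always positive, and the bound in Theorem 4.1(c) holds at $\alpha=0$.

If the machine halts, the arrays of every large grid contain a flagged site. Choose a rational $\alpha_1>0$ with $h(\alpha_1)<1/2+2\gamma$. Then $\alpha_1<\alpha_0$, and the factorization on these grids fails for all $\alpha\le\alpha_1$.

To enlarge this interval, replace each unknown by $n$ copies. Let $P$ be the $n\times n$ matrix with all entries $1/n$, and put

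$$
\widehat A=A\otimes P+\tfrac1nD\otimes(I-P).
$$

This stencil is admissible. Its diagonal is $\kappa D\otimes I$, where $\kappa=(2n-1)/n^2<2/n$. An orthogonal change of basis at each point turns its shifted matrix into the direct sum of $A+\kappa\alpha D$ and a positive diagonal matrix. Taking $n\ge2\Lambda/\alpha_1$ gives (b) and preserves the positivity in (a).

Finally, append at each point two unknowns, uncoupled from all others, with matrix

$$
\begin{pmatrix}1&1-\eta\\1-\eta&1\end{pmatrix},\qquad
\eta=\frac1{\Lambda(\Lambda+1)K_*^2}.
$$

At $\alpha=0$ the added components contribute only the eigenvalue $1$ to the preconditioned matrix. In case (a) we therefore have $K_N(0)\le K_*^2$. At shift $\alpha$ the last block contributes the eigenvalues $\eta/(\eta+\alpha)$ and $(2-\eta)/(2-\eta+\alpha)$. For $\alpha\ge1/\Lambda$ this gives

$$
K_N(\alpha)\ge\frac{\alpha}{\eta(1+\alpha)}\ge\Lambda K_*^2.\qquad\square
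$$

**COROLLARY 5.3.** *Fix a pattern with a proper triangle, and consider admissible stencils of all block sizes.*

(a) *It is undecidable whether the unshifted factorization is positive on every grid. No computable function of the stencil bounds the size of the first grid on which it fails.*

(b) *Suppose a computable rule assigns to each stencil a rational shift at which the factorization is positive on every grid. Then for every integer $\Lambda\ge2$ there is a stencil that needs no shift, for which the rule returns some $\alpha>\Lambda$, and for which $K_N(\alpha)\ge\Lambda K_N(0)$ for all $N$.*

*Proof.* A decision procedure in (a) would decide halting. So would a bound on the grid size, since each grid can be checked in rational arithmetic. If (b) were false for some $\Lambda$, we could decide halting by applying the rule to the stencil of Theorem 5.2 and testing whether $\alpha>\Lambda$. □

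For a fixed machine, the block size in Theorem 5.2 is $O(\Lambda)$. Given $\epsilon>0$, we may therefore choose $\Lambda$ from the machine so that $\Lambda\ge m^{1-\epsilon}$. It follows that every rule as in (b) returns more than $m^{1-\epsilon}$ on some stencil that needs no shift. This is nearly the elementary bound (2.2).

## 6. A Noncomputable Critical Shift

Theorem 5.2 leaves open the possibility that each stencil has its own formula for $\alpha_l$. We now exclude this. Recall that a real number is *computable* if an algorithm approximates it to any requested accuracy.

**THEOREM 6.1.** *Suppose $S$ contains a proper triangle. There is an admissible stencil with pattern $S$ whose critical shift $\alpha_l$ is positive and not computable. Its factorization is positive on every grid for $\alpha>\alpha_l$, and fails on all sufficiently large grids for each $0\le\alpha<\alpha_l$. Arbitrarily accurate approximations of $\alpha_l$ suffice to solve the halting problem.*

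*Proof.* *Step 1. The machine.* Let $W\subset\{1,2,\dots\}$ be the halting set. We use a machine with these properties:

- The head visits each position only finitely often.
- Position $0$ eventually holds a marker $\#$, which is never written elsewhere.
- Position $j\ge1$ eventually holds *yes* if $j\in W$, and *no* otherwise.
- The symbol *yes* is never written at a position outside $W$.

At stage $n$, such a machine keeps provisional answers in positions $1,\dots,n$ and enumerates $W$ in a workspace to their right, using other symbols. It returns to the answers only to change a *no* to a *yes*. It finds that position by counting from the right, and goes no further left. It then moves its workspace to make room for the next answer.

Flag only $\#$. Give $\#$ and *yes* weight $3$, *no* weight $2$, and blank weight $1$. All other states, including $\bot$ and those containing the head, have weight $0$.

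Define $c^\infty$ on $\mathbb Z^2$ by placing the final tape along each row $\{tw+(i,0):i\in\mathbb Z\}$, $t\in\mathbb Z$, and blanks elsewhere. It satisfies (5.1) on the whole plane. For each fixed $p$ we have $c(p+tw)=c^\infty(p)$ for all large $t$. The choice of weights gives

$$
c(p)\ne c^\infty(p)\quad\Longrightarrow\quad
\operatorname{wt}(c(p))\le\operatorname{wt}(c^\infty(p))-1.\tag{6.1}
$$

*Step 2. A stationary array.* Let $0\le\alpha\le\alpha_0$. Consider arrays on $\mathbb Z^2$ with $y_i(p)\in I_{c^\infty(p)}$ and $z_i(p)\in[0,1]$. By Lemma 5.1, the right side of (4.2) maps this set into itself. It is a contraction in the supremum norm, with constant $1/4+1/32<1/2$.

Let $y^\infty,z^\infty$ be the fixed point. By uniqueness it is invariant under translation by $w$. Let $g(\alpha)$ be the resulting value of $v_0$ at the sites $tw$. The contraction is uniform in $\alpha$ and $F^\alpha$ is smooth, so $g$ is Lipschitz on $[0,\alpha_0]$.

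The function $g$ does not depend on $H$. Take $H\ge1/\alpha_0$ larger than its Lipschitz constant. Then $h-g$ is strictly increasing, negative at $0$, and positive at $\alpha_0$. Let $\alpha_*$ be its zero.

*Step 3. Comparison.* For an array from a finite grid, put $\Delta_i(p)=z_i^\infty(p)-z_i(p)$. We claim that

$$
\Delta_i(p)\ge|y_i^\infty(p)-y_i(p)|,\qquad i=1,\dots,4,\tag{6.2}
$$

at all sites of the rectangle and at their predecessors. Outside the quadrant this holds because $z_i^\infty\ge2\gamma$, $z_i\le\delta\le\gamma$, and both $y$ values lie in $[0,\gamma]$.

Suppose (6.2) holds at the predecessors of $p$, and put

$$
E(p)=\max_i\Delta_i(p-w-o_i).
$$

This is the maximum-norm distance between the two arguments of $F^\alpha$ at $p$. If the four predecessor states agree with $c^\infty$, both arguments lie in the same box. Lemma 5.1 then gives

$$
\Delta_i(p)\ge\frac{E(p)}{16}-\frac{E(p)}{32}=\frac{E(p)}{32}\ge|y_i^\infty(p)-y_i(p)|.\tag{6.3}
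$$

If some predecessor state differs, (6.1) lowers $\psi$ by at least $3\gamma$. The two error terms total at most $2\gamma$, so

$$
\Delta_i(p)\ge\gamma+\frac{E(p)}{16}.\tag{6.4}
$$

In both cases (6.2) follows at $p$.

Every flagged site has the form $tw$, and there $\chi=1$ for both arrays. At such a site, the lower bounds in (6.3) and (6.4) therefore also hold for $g(\alpha)-v_0(p)$. In particular, $v_0(p)\le g(\alpha)$. Together with (5.3), this shows that the factorization is positive on every grid when $\alpha>\alpha_*$.

On the other hand, fix $n$. For large $t$, the states within $n$ backward steps of $tw$ agree with $c^\infty$. Contraction gives $|v_0(tw)-g(\alpha)|\le2^{-n}$ in every array that contains $tw$. If $\alpha<\alpha_*$, then $g(\alpha)>h(\alpha)$, so the factorization fails on all large grids. Hence $\alpha_l=\alpha_*$.

*Step 4. Recovering $W$.* Suppose that $j\in W$, but that the machine has not written *yes* at position $j$ within $N$ steps. Let $p=tw$ be a flagged site in an array of the grid of size $N$. Then $t\le N$. Follow the predecessors

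$$
p_k=(t-k)w+(k,0),\qquad k=0,1,\dots,j.
$$

We have $c(p_j)\ne c^\infty(p_j)$. Let $k\ge1$ be the first index at which the two differ. The sites $p_0,\dots,p_{k-1}$ lie in the rectangle, and (6.4) applies at $p_{k-1}$. Each step from there to $p$ loses a factor of at most $32$. Thus

$$
v_0(p)\le g(\alpha)-\gamma\,32^{-j}.
$$

Let the integer $C$ be a Lipschitz constant for $h-g$. Any shift that fails on this grid must then satisfy

$$
\alpha\le\alpha_l-\gamma\,32^{-j}/C.\tag{6.5}
$$

Now suppose approximations of $\alpha_l$ are available, and let $j$ be given. Find a rational $\alpha\ge0$ with $\alpha_l-\gamma32^{-j}/C<\alpha<\alpha_l$. Factor on larger and larger grids until a failure occurs, say at size $N$. By (6.5), $j\in W$ if and only if the machine writes *yes* at position $j$ within $N$ steps. This decides $W$, so $\alpha_l$ is not computable. □

For this one stencil, it is undecidable whether a given rational shift works on every grid, since otherwise bisection would compute $\alpha_l$. The supremum of the failing shifts on grids of size at most $N$ is computable from $N$. It increases to $\alpha_l$, but with no computable rate of convergence.

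The phenomenon does not require a complicated differential equation.

**COROLLARY 6.2.** *Consider Poisson's equation on the unit square, with zero boundary values, on uniform square meshes. There is a conforming piecewise polynomial basis, consisting of the same finitely many shapes at every interior node and including the bilinear hat function, whose stiffness matrices have a noncomputable critical shift for the nine-point pattern in row-by-row order.*

*Proof.* Take the stencil of Theorem 6.1 for the nine-point pattern. Mutually coupled points are corners of a common mesh square. By admissibility,

$$
x^TAx=\sum_Q\sum_{k=1}^n\ell_k(x|_Q)^2,
$$

where the $\ell_k$ are fixed linear forms in the unknowns at the corners of the square $Q$.

Choose polynomials $\beta_1,\dots,\beta_n$ that vanish on the boundary of a reference square and are orthonormal for $\int\nabla u\cdot\nabla v$. In two dimensions this form is invariant under scaling. Associate with $x$ the function equal to $\sum_k\ell_k(x|_Q)\beta_k$ on each $Q$. The coordinate vectors give conforming basis functions, each supported on the four squares around its node. Their stiffness matrix is $A^{(N)}$.

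Now add the bilinear hat functions. They are harmonic on each square, and hence orthogonal to the $\beta_k$. The stiffness matrix becomes the direct sum of $A^{(N)}$ and a symmetric M-matrix. The factorization of the latter is positive for every $\alpha\ge0$ by [10]. The critical shift is therefore unchanged. □

Theorems 5.2 and 6.1 also hold on cubic grids whenever the pattern has a proper triangle in a coordinate plane, as the 27-point pattern does. One uses the same stencil in each plane and no coupling between planes. Both theorems also hold when $G$ is taken to be the nonzero set of the matrix itself, because the constructions retain no fill outside that set.

## 7. Conclusion

For planar patterns in which no two offsets are parallel, Theorems 2.1 and 6.1 give a complete alternative. Without a triangle, the critical shift is the value of a semidefinite program. With a triangle, it can encode the halting problem. The source of the difference is identity (3.1), in which one discarded entry reverses the sign of an elimination update.

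Thus a safe a priori shift that is also near the best shift in condition number cannot be computed for all admissible stencils, even on uniform grids. Nor can experiments on grids of computably bounded size certify a shift for all larger grids. An a priori theory must use more than definiteness, assembly from elements, and translation invariance.

The stencils constructed here have large blocks, and the basis in Corollary 6.2 is artificial. The results do not settle the case of one unknown per point, or that of the standard elements of elasticity.
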